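# Consistently Estimating Causal Effects from a Single Proxy: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect is identifiable from a single proxy of an unobserved confounder if the error mechanism is known and $L_1$-complete (Vollmer et al., 2026). We ask whether the effect can then be estimated consistently, however slowly. In general it cannot. Under one complete mechanism, no estimator has a smaller worst-case asymptotic error than an estimator that discards the proxy. Consistency can also be impossible for complete mechanisms with an analytic density or with classical additive error. We introduce a condition on the mechanism, stable completeness, and prove that it is necessary and sufficient for a consistent estimator to exist. It holds under the SPICE assumption of Vollmer et al. (2026), where one explicit estimator works for every injective link. Finally, we determine on which Banach function spaces of confounder densities completeness alone suffices.

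## 1 Introduction

When a confounder is unobserved, a noisy measurement of it may still determine the causal effect. Pearl (2010) and Kuroki and Pearl (2014) show this for finite and for linear Gaussian models with a known error mechanism. Vollmer et al. (2026) extend the result to every known mechanism that is $L_1$-complete, that is, injective on integrable functions. They verify completeness under an additive noise assumption called SPICE. Their theorem places no smoothness or tail condition on the confounder.

We ask whether, in this generality, the identified effect can be learnt from data. We only require an estimator to converge in each fixed model, with no rate and no uniformity. Our contribution is threefold. First, we characterise the error mechanisms for which such an estimator exists. Second, we construct complete mechanisms for which it does not. Third, we show that the gap closes under SPICE, and we determine which norm restrictions on the confounder density close it for all mechanisms.

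Existing consistency results restrict either the latent distribution or the mechanism. Newey and Powell (2003) and Hu and Schennach (2008) combine completeness with a compact parameter space, and Guo et al. (2026) construct estimating equations for latent variables with finite support. For additive noise, Devroye (1989) estimates every latent density consistently; see also Meister (2009). For discrete observations, Devroye and Dytso (2021) state that consistent estimation is possible when the map from the latent density to the observed law is bijective. Our results show that injectivity of this map is not sufficient.

Familiar impossibility results in causal inference concern uniform consistency or continuity (Robins et al., 2003; Maclaren and Nicholson, 2019) and leave pointwise consistency open. For abstract models, identifiability is known not to imply pointwise consistency (Le Cam and Schwartz, 1960; Breiman et al., 1964). Our use of category arguments and of countably many closed hypotheses follows that line of work and Dembo and Peres (1994).

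The closest precedent is deterministic. By work of Vinokurov, Petunin, Plichko and Saint-Raymond, surveyed by Ostrovskii (2002), an injective operator on a separable Banach space has a regularisable inverse exactly when the range of its adjoint is norming. Counterexamples rest on the iterated limits of Mazurkiewicz (1930), and they exist with smooth and analytic kernels (Menikhes, 1978; Ostrovskii, 2002). Our examples borrow this idea. The deterministic criterion does not answer our question, because densities are non-negative and the causal effect is only one nonlinear functional of them. The correct condition turns out to be strictly weaker.

Section 2 fixes the model. Section 3 contains the criterion (Theorem 3) and the counterexamples (Theorems 5 and 6). Section 4 gives the two ways of closing the gap (Theorems 7 and 8), and Section 5 concludes. The proofs are in the appendices.

**Notation.** Each variable takes values in a Euclidean Borel set with a fixed $\sigma$-finite reference measure. Integrals and densities refer to these measures. We write $\|\cdot\|$ for the $L_1$ norm, $L_1^+$ for the non-negative elements of $L_1$, a bar for norm closure and $\delta^\pm$ for positive and negative parts. The Fourier transform is $\hat\psi(t)=\int\psi(u)e^{-it^\top u}du$.

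## 2 Proximal-Confounded Structural Causal Model

We work in the model of Vollmer et al. (2026),
$$U\leftarrow N_U,\qquad W\leftarrow f_W(U,E),\qquad X\leftarrow f_X(U,N_X),\qquad Y\leftarrow f_Y(U,X,N_Y),$$
with independent noise terms, confounder $U\in\mathcal U\subseteq\mathbb R^k$, proxy $W\in\mathcal W\subseteq\mathbb R^d$, treatment $X\in\mathcal X$ and outcome $Y\in\mathcal Y$. We put $Z=(X,Y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The joint density factorises as $\kappa(w\mid u)\,p(u,z)$, where $\kappa$ is the error mechanism. Every pair $(\kappa,p)$ arises in this way.

**Setting 1.** The mechanism $\kappa$ is known, the density $p$ is unknown, and we observe $n$ independent copies of $(W,X,Y)$. The outcome is bounded, $\mathcal Y\subseteq[0,1]$, and positivity holds in the form $P_U\otimes P_X\ll P_{U,X}$. We refer to $p$ as the model.

Positivity follows from the product support assumed by Vollmer et al. (2026). With $\beta(u,x)=\mathbb E[Y\mid U=u,X=x]$, the causal function is
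$$\theta(x)=\mathbb E^{do(X:=x)}[Y]=\int\beta(u,x)\,p_U(u)\,du .$$
The mechanism acts through the operator
$$(T\delta)(w)=\int\kappa(w\mid u)\,\delta(u)\,du,$$
which preserves integrals and non-negativity. The mechanism is *complete* if $T$ is injective on $L_1(\mathcal U)$, and then $\theta$ is identifiable (Vollmer et al., 2026). On functions of $(u,z)$, we let $T$ act in the first argument, so that $Tp$ is the observational density.

Our negative results use only simple models. A model is *binary* if $\mathcal X=\mathcal Y=\{0,1\}$ and $p>0$, and its average causal effect is $\operatorname{ACE}(p)=\theta(1)-\theta(0)$. A binary model is *balanced* if $P(X=1\mid U)$ and $P(Y=1\mid U,X)$ lie in $[1/3,2/3]$.

**Definition 1 (consistency and asymptotic risk).** An estimator $\hat\theta_n$ is *consistent* in a model if $\int|\hat\theta_n-\theta|\,dP_X\to0$ almost surely. The *asymptotic risk* of a class $\mathcal M$ of binary models is
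$$R(\mathcal M)=\inf_{(\hat\tau_n)}\ \sup_{p\in\mathcal M}\ \limsup_{n\to\infty}\ \mathbb E_p\big|\hat\tau_n-\operatorname{ACE}(p)\big|,$$
where the infimum is over all sequences of possibly randomised estimators.

The model is fixed before $n$ grows, so this is not a minimax risk. Since estimators can be clipped to $[-1,1]$, a positive asymptotic risk means that every estimator fails to converge in probability to the ACE in some fixed model.

## 3 Consistent Estimability of the Causal Function

The obstruction to consistency comes from signed functions that look non-negative when seen through the proxy.

**Definition 2 (stably complete error mechanism).** A function $\delta\in L_1(\mathcal U)$ is *seemingly non-negative* if $\|Ts_l-T\delta\|\to0$ for some sequence $s_l\in L_1^+(\mathcal U)$. We denote the set of these functions by $\mathcal C$. The mechanism is *stably complete* if, for every $f\in L_1^+(\mathcal U)$ and every sequence $\delta_j\in\mathcal C$ with $\delta_j\ge-f$,
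$$\|T\delta_j\|\to0\quad\Longrightarrow\quad\|\delta_j\|\to0 .$$

For $\delta\in\mathcal C$ we have $T\delta\geq0$ and hence
$$\|T\delta\|=\int\delta=\lim_l\|s_l\|,\qquad \|\delta\|=\|T\delta\|+2\|\delta^-\|. \tag{1}$$
Stable completeness implies completeness, as a constant sequence in the null space of $T$ shows. It does not require $T^{-1}$ to be continuous. By (1), it holds whenever $\mathcal C=L_1^+(\mathcal U)$.

**Theorem 3 (consistent estimability of the causal function).** *Consider Setting 1. The following are equivalent.*

1. *The error mechanism is stably complete.*
2. *For all treatment and outcome spaces, some estimator satisfies $\|\hat p_n-p\|\to0$ almost surely in every model.*
3. *For all treatment and outcome spaces, some estimator of the causal function is consistent in every model.*
4. *Some estimator based on $W_1,\dots,W_n$ alone converges in probability in $L_1$ to $p_U$, for every density $p_U$.*
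5. *The class of balanced models has asymptotic risk zero.*

We prove sufficiency in Appendix A and necessity in Appendix B. The equivalence of 2 and 5 means that the ACE, even under strong overlap, can be learnt only if the whole latent density can. Appendix B also shows that completeness is necessary for the ACE to be identifiable in all balanced models.

To compare with the deterministic theory, call the mechanism *norming* if there is a constant $C$ such that, for all $\delta\in L_1(\mathcal U)$,
$$\|\delta\|\le C\sup\Big\{\int h\,T\delta \;:\; h\in L_\infty(\mathcal W),\ \|T^*h\|_\infty\le1\Big\}.$$
For injective $T$, this holds exactly when $T^{-1}$ is a pointwise limit of continuous maps on the range of $T$ (Ostrovskii, 2002, Corollary 2.8 and Theorem 3.1).

**Proposition 4 (comparison with regularisability).** *Every norming mechanism is stably complete. The converse is false.*

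The proof is in Appendix C. We next show that stable completeness is strictly stronger than completeness.

### 3.1 Discrete Confounders and Proxies

For finite $\mathcal U$, an injective $T$ is bounded below and the two notions agree. This fails for countable $\mathcal U$. Consider a classification with a root $o$, categories $j\in\mathbb N=\{1,2,\dots\}$ and subcategories $(j,l)\in\mathbb N^2$. The *roll-up mechanism* reports either the true label or its parent:
$$\kappa(o\mid o)=1,\qquad \kappa(j\mid j)=\tfrac1j=1-\kappa(o\mid j),\qquad \kappa\big((j,l)\mid(j,l)\big)=\tfrac1l=1-\kappa\big(j\mid(j,l)\big).$$
The matrix is triangular, and $q=T\delta$ is inverted explicitly by
$$\delta(j,l)=l\,q(j,l),\qquad \delta(j)=j\Big(q(j)-\sum_l(l-1)q(j,l)\Big),\qquad \delta(o)=q(o)-\sum_j\big(1-\tfrac1j\big)\delta(j). \tag{2}$$

**Theorem 5 (a complete proxy that does not reduce the risk).** *The roll-up mechanism is complete, and the class of binary models has asymptotic risk exactly $1/2$. This value is attained by an estimator that ignores the proxy.*

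The proof is in Appendix C and rests on the following observation. Moving mass $t$ from $o$ to $j$ is a large change of the model. Moving mass $t/j$ from $o$ to $(j,l)$ is a small change when $j$ is large. Yet for fixed $j$, the two changes produce the same data in the limit $l\to\infty$.

The zeros of $\kappa$ play no role. Replacing $W$ with probability $1/2$ by a draw from a fixed positive distribution makes $\kappa$ strictly positive, preserves completeness and cannot lower the risk.

### 3.2 Continuous Confounders and Proxies

Neither smoothness of the mechanism nor additivity of the noise removes the gap.

**Theorem 6 (complete mechanisms without a consistent estimator).** *Each of the following classes contains a strictly positive mechanism that is complete but not stably complete. The reference measure on $\mathcal U$ is the Lebesgue measure.*

1. *$\mathcal U=\mathcal W=[0,\pi]$, and $\kappa$ extends to an entire function of $(w,u)$.*
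2. *$\mathcal U=[0,\pi]$, and the proxy is integer-valued.*
3. *$W=U+E$, where $\mathcal U\subset\mathbb R$ is open and dense and $E$ has a smooth, symmetric density.*

*Under these mechanisms, the causal function is identifiable, but the balanced models have positive asymptotic risk.*

We construct the mechanisms in Appendix D.

## 4 Estimation of the Causal Function

Consistency can be restored by an assumption on the noise or by an assumption on the confounder.

### 4.1 Assumptions on the Noise

SPICE requires $W=b(U)+E$, where $d\geq k$, the link $b$ is Borel and injective, and $E$ has a Lebesgue density whose Fourier transform $\hat p_E$ has no zeros. The third mechanism of Theorem 6 meets all of these requirements except the last. We now give a two-step estimator that uses only $p_E$.

For each $m$, fix a continuous partition of unity $\phi_0,\dots,\phi_I$ on $\mathbb R^d$ and a Borel partition $B_0,\dots,B_L$ of the Euclidean space containing $\mathcal X$. The support of $\phi_0$ and the set $B_0$ avoid the centred balls of radius $m$. All other supports and sets have diameter at most $1/m$. Put $K_m=(I+1)(L+1)$, and choose bounded functions $h_i$ with
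$$\sup_{s\in\mathbb R^d}\big|\mathbb E[h_i(s+E)]-\phi_i(s)\big|\le\frac1{mK_m}. \tag{3}$$
Let $m=m_n\to\infty$ so slowly that $K_m(1+\max_i\|h_i\|_\infty)\le n^{1/8}$ for large $n$.

In the first step, we compute
$$\hat a_{il}=\frac1n\sum_{t=1}^nh_i(W_t)1_{B_l}(X_t),\qquad \hat c_{il}=\frac1n\sum_{t=1}^nh_i(W_t)1_{B_l}(X_t)Y_t .$$
In the second step, we let $\hat\beta_{il}$ be the smallest minimiser of $|\hat c_{il}-v\hat a_{il}|$ over $v\in[0,1]$ and set
$$\hat\theta_n(x)=\sum_i\hat\beta_{il}\sum_{l'}\hat a_{il'}\qquad\text{for }x\in B_l. \tag{4}$$

**Theorem 7 (consistency under additive noise).** *Consider Setting 1 with $W=b(U)+E$. If the zero set of $\hat p_E$ has empty interior, then functions satisfying (3) exist. The estimator (4) is then consistent for every $k$, every Borel injective $b$ and every model. If the zero set has an interior point, then for $b(u)=u$ on $\mathbb R^d$ the ACE is not identifiable in some balanced model.*

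In particular, every SPICE mechanism is stably complete. For the identity link, the theorem is close to the results of Devroye (1989) and Meister (2009). The addition is that $b$ is unknown, so $b(U)$ need not have a density with respect to any known measure. The proof is in Appendix E.

### 4.2 Assumptions on the Confounder

Vollmer et al. (2026) suggest that assumptions on the noise can be traded against assumptions on the confounder. We make one such trade exact. A *Banach function space* is a Banach space $\mathcal B$ that embeds continuously in $L_1(\mathcal U)$, contains a strictly positive function and is solid. Solid means that if $f\in\mathcal B$ and $g$ is measurable with $|g|\le|f|$, then $g\in\mathcal B$ and $\|g\|_{\mathcal B}\le\|f\|_{\mathcal B}$.

**Theorem 8 (when completeness suffices).** *Consider Setting 1 and a Banach function space $\mathcal B$.*

1. *Suppose that the unit ball of $\mathcal B$ is relatively weakly compact in $L_1(\mathcal U)$. Then, for every complete mechanism, some estimator of the causal function is consistent in all models with $p_U\in\mathcal B$.*
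2. *Otherwise, there is a strictly positive complete mechanism under which the binary models with $p_U\in\mathcal B$ have asymptotic risk $1/2$.*

We prove this in Appendix F. On $\mathbb R^k$, it is enough that $p_U$ is square integrable and has a finite first moment, with no known bound on either quantity. Boundedness of $p_U$ is not enough. Taking $\mathcal B=\{g:g/p_U\in L_\infty\}$ shows that it is also enough to know a strictly positive $p_U$ in advance, although completeness already identifies it.

## 5 Discussion

For a known error mechanism, completeness is the exact condition for identifiability in all models, and stable completeness is the exact condition for consistent estimation in all models. The two differ. A new sufficient condition for completeness therefore needs a separate argument, such as Theorem 7 or 8, before it justifies an estimator.

**Limitations.** Our counterexamples are constructed for the purpose, and the model in which an estimator fails depends on the estimator. The estimators behind Theorems 3 and 8 prove existence and are not meant for practice. We treat bounded outcomes, give no rates and make no claim about the consistency of SPICE-Net, the neural network estimator of Vollmer et al. (2026).

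**Unknown Error Mechanisms.** With several proxies, the mechanism can itself be identified from the data. Our sufficiency proof tests convex sets that are built from a known $T$, so it does not cover that case. We leave the corresponding criterion open.

## Appendix A. A Stably Complete Error Mechanism Implies Consistency

We use the Dunford–Pettis theorem in the following form (Diestel, 1984, Chapter VII). A bounded set $D\subset L_1$ is relatively weakly compact, equivalently relatively weakly sequentially compact, if and only if $\sup_{f\in D}\int_{A_n}|f|\to0$ for every sequence of disjoint sets $A_n$.

For $Q\subseteq L_1^+(\mathcal U\times\mathcal Z)$, define
$$[Q]=\{g\in L_1^+(\mathcal U\times\mathcal Z):Tg\in\overline{TQ}\}\supseteq Q .$$

**Lemma 9 (estimation from a convex cover).** *Let $\mathcal M$ be a class of models. Suppose that for each $m\in\mathbb N$, it is covered by non-empty convex sets $Q_{m,1},Q_{m,2},\dots$ such that every element of $[Q_{m,i}]$ is within $2^{-m}$ of a point $f_{m,i}\in L_1^+$. Then, some estimator satisfies $\|\hat p_n-p\|\to0$ almost surely for all $p\in\mathcal M$.*

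*Proof.* Let $Q$ be one of the sets. The set $\overline{TQ}$ is closed and convex in a separable space. By the Hahn–Banach and Lindelöf theorems,
$$\overline{TQ}=\bigcap_{l\in\mathbb N}\Big\{q:\int h_l\,q\le a_l\Big\}$$
for some Borel functions $|h_l|\le1$ and numbers $a_l$. Accept $Q$ at time $n$ if $\frac1n\sum_th_l(W_t,Z_t)\le a_l+n^{-1/4}$ for all $l\le n$. If $p\in[Q]$, Hoeffding's inequality bounds the rejection probability by $ne^{-\sqrt n/2}$, so $Q$ is eventually accepted almost surely. If $p\notin[Q]$, it is eventually rejected by the strong law.

Let $\hat f_{m,n}=f_{m,i}$ for the least $i\le n$ such that $Q_{m,i}$ is accepted, with $i=1$ if there is none. Almost surely, for every $m$, we have $\|\hat f_{m,n}-p\|\le2^{-m}$ for all large $n$.

Let $m_n$ be the largest $m\le n$ such that $\|\hat f_{m,n}-\hat f_{m',n}\|\le2^{1-m'}$ for all $m'\le m$, and put $\hat p_n=\hat f_{m_n,n}$. For each fixed $m$, eventually $m_n\ge m$ and hence $\|\hat p_n-p\|\le3\cdot2^{-m}$. ∎

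**Lemma 10 (continuity of adjustment).** *Let $p$ be a model, and let $p_n\ge0$ satisfy $\|p_n-p\|\to0$. Put $\beta_n=\int yp_n\,dy/\int p_n\,dy$, with $0/0=0$, and $\theta_n(x)=\int\beta_n(u,x)p_{n,U}(u)\,du$. Then, $\int|\theta_n-\theta|\,dP_X\to0$.*

*Proof.* Since $\beta_n$ and $y$ lie in $[0,1]$, we have $p_{U,X}|\beta_n-\beta|\le2\int|p_n-p|\,dy$. Thus $\beta_n\to\beta$ in $L_1(P_{U,X})$. By boundedness and positivity, the convergence also holds in $L_1(P_U\otimes P_X)$. Finally,
$$\int|\theta_n-\theta|\,dP_X\le\|p_n-p\|+\int|\beta_n-\beta|\,d(P_U\otimes P_X).\qquad∎$$

*Proof of Theorem 3, 1 ⇒ 2.* For $f\in L_1^+(\mathcal U\times\mathcal Z)$, let $Q(f,r)=\{g\ge0:\|g-f\|<r\}$. We claim that
$$\sup\{\|g-f\|:g\in[Q(f,r)]\}\to0\qquad\text{as }r\to0. \tag{5}$$
By monotonicity in $r$, it suffices to show $\|g_j-f\|\to0$ for arbitrary $g_j\in[Q(f,2^{-j})]$.

Fix $j$, and choose $h_l\in Q(f,2^{-j})$ with $Th_l\to Tg_j$. The functions $(h_l-f)^-$ lie between $0$ and $f$. Along a subsequence, they therefore converge weakly to some $t_j\ge0$ with $\|t_j\|\le2^{-j}$. Put
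$$\delta_j=g_j-f+t_j\ge-f .$$
Then $T(h_l-f)^+\to T\delta_j$ weakly, so $\int\delta_j\le2^{-j}$. By Mazur's theorem, $T\delta_j$ is also a norm limit of functions $Ts_l$ with $s_l\ge0$. Along a subsequence, this convergence holds in $L_1(\mathcal W)$ for almost every $z$. Hence $\delta_j(\cdot,z)\in\mathcal C$ for almost every $z$.

By (1), we have $\int\|T\delta_j(\cdot,z)\|\,dz=\int\delta_j\le2^{-j}$, so $\|T\delta_j(\cdot,z)\|\to0$ for almost every $z$. Stable completeness, with lower bound $-f(\cdot,z)$, gives $\|\delta_j^-(\cdot,z)\|\to0$. These norms are at most $\|f(\cdot,z)\|$, so $\|\delta_j^-\|\to0$ by dominated convergence. Therefore
$$\|g_j-f\|\le\|\delta_j\|+\|t_j\|\le2\|\delta_j^-\|+2^{1-j}\to0,$$
which proves (5).

Given $m$, choose for every $f$ a radius that makes the supremum in (5) at most $2^{-m}$. The resulting convex sets form a relatively open cover of the separable space $L_1^+$. Lemma 9 applies to a countable subcover. ∎

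*Proof of Theorem 3, 2 ⇒ 3 ⇒ 5 and 2 ⇒ 4 ⇒ 5.* Lemma 10 applied to $\hat p_n^+$ gives 2 ⇒ 3. Clipping $\hat\theta_n(1)-\hat\theta_n(0)$ to $[-1,1]$ gives 3 ⇒ 5. Taking $\mathcal Z$ to be a single point gives 2 ⇒ 4.

Assume 4 and consider a balanced model. Conditionally on $Z_1,\dots,Z_n$, the proxies with $Z_t=z$ are independent with density $Tp_{U\mid Z=z}$, and their number tends to infinity. Applying the estimator in each of the four cells and weighting by the cell frequencies estimates $p$ in $L_1$ in probability. Lemma 10 and clipping give 5. ∎

## Appendix B. Consistency Implies a Stably Complete Error Mechanism

Here and in Appendix C, a positive integrable function $p$ stands for the model $p/\|p\|$. By Lemma 10, the ACE is continuous in $p$.

**Lemma 11 (a constraint on every estimator).** *Let $\Gamma\subseteq L_1^+(\mathcal U\times\{0,1\}^2)$ be a closed convex cone, and let $\mathcal M$ be a class of binary models containing $p^*+\Gamma$. Let $\rho>R(\mathcal M)$ and $\gamma>0$. Then, there are $g\in\Gamma$ with $\|g\|<\gamma$ and $r>0$ such that*
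$$|\operatorname{ACE}(p^*+g+\Delta)-\operatorname{ACE}(p^*+g)|\le2\rho$$
*whenever $p^*+g+\Delta\in\mathcal M$, $T\Delta\in\overline{T\Gamma}$ and $\|T\Delta\|<r$.*

*Proof.* Choose $\rho'\in(R(\mathcal M),\rho)$ and estimators $\hat\tau_n\in[-1,1]$ with $\limsup_n\mathbb E_p|\hat\tau_n-\operatorname{ACE}(p)|<\rho'$ for all $p\in\mathcal M$. For fixed $n$, the mean $\Phi_n(p)=\mathbb E_p\hat\tau_n$ is a norm-continuous function of $Tp$. The sets
$$G_N=\{g\in\Gamma:|\Phi_n(p^*+g)-\operatorname{ACE}(p^*+g)|\le\rho'\text{ for all }n\ge N\}$$
are therefore closed, and they cover $\Gamma$. By Baire's theorem, the union of their relative interiors is dense in $\Gamma$. Hence some $G_N$ has an interior point $g$ with $\|g\|<\gamma$. By continuity of the ACE, there is $r>0$ such that
$$|\Phi_n(p^*+g+s)-\operatorname{ACE}(p^*+g)|\le\rho\qquad\text{for all }n\ge N\text{ and }s\in\Gamma\text{ with }\|s\|<r .$$

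Given $\Delta$, choose $s_l\in\Gamma$ with $Ts_l\to T\Delta$. Then $\|s_l\|=\|Ts_l\|<r$ for large $l$. Letting $l\to\infty$ with $n$ fixed shows that the last display also holds with $s=\Delta$. For large $n$, the mean $\Phi_n(p^*+g+\Delta)$ is within $\rho$ of $\operatorname{ACE}(p^*+g+\Delta)$, and the claim follows. ∎

*Proof of Theorem 3, 5 ⇒ 1.* Suppose that $f$ and $(\delta_j)$ violate Definition 2. After enlarging $f$, rescaling and passing to a subsequence, we may assume by (1) that $f>0$, $\|f\|=1$, $\int\delta_j\to0$ and $\|\delta_j^-\|\ge\varepsilon$ for some $\varepsilon\in(0,1]$.

Let $\pi_1$ be the law of two independent Bernoulli$(2/3)$ variables and $\pi_2$ that of two independent Bernoulli$(1/3)$ variables. For $h\in L_1^+(\mathcal U)$, the model
$$p_h(u,z)=f(u)\pi_1(z)+h(u)\pi_2(z)$$
is balanced. With $s=h(u)/f(u)$, it satisfies
$$\beta(u,1)-\beta(u,0)=\frac{4+s}{3(2+s)}-\frac{2+2s}{3(1+2s)}=\frac19-\frac{2(1-s)^2}{9(2+s)(1+2s)} .$$
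We integrate this against $p_U=f(1+s)/(1+\|h\|)$. For $s\in[0,1]$ we have $\frac{1+s}{(2+s)(1+2s)}\ge\frac29$, so Jensen's inequality gives
$$\operatorname{ACE}(p_f)=\frac19,\qquad\operatorname{ACE}(p_h)\le\frac19-\frac4{81}\,\frac{\|(f-h)^+\|^2}{1+\|h\|}. \tag{6}$$

Choose $\gamma\le\varepsilon/2$ so small that $\operatorname{ACE}(p_{f+g})\ge1/9-\varepsilon^2/486$ for all $g\ge0$ with $\|g\|<\gamma$. Apply Lemma 11 to the balanced models, with $p^*=p_f$, $\Gamma=\{g\pi_2:g\in L_1^+(\mathcal U)\}$ and any $\rho$ above their risk. Let $g\pi_2$ be the resulting point.

For large $j$, the perturbation $\Delta=\delta_j\pi_2$ satisfies the conditions of the lemma, because $\delta_j\in\mathcal C$ and $h=f+g+\delta_j\ge0$. Moreover, $\|(f-h)^+\|\ge\varepsilon/2$ and $1+\|h\|\le3$. By (6), $\operatorname{ACE}(p_h)\le1/9-\varepsilon^2/243$. Hence $2\rho\ge\varepsilon^2/486$, and the asymptotic risk is at least $\varepsilon^2/972$. ∎

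Equation (6) also shows that completeness is necessary for identifiability. Suppose that $T\delta=0$ with $\delta\ne0$, so that $\int\delta=0$ and $\delta^-\neq0$. After rescaling, there is a positive density $f\ge|\delta|$. The models $p_f$ and $p_{f+\delta}$ then have the same observational density and different ACEs.

## Appendix C. The Roll-up Mechanism

Let $e_v$ be the indicator of the label $v$, and put $\delta_j=e_j-(1-1/j)e_o$. Then
$$T\delta_j=e_j/j=\lim_{l\to\infty}T(e_{(j,l)}/j), \tag{7}$$
so $\delta_j\in\mathcal C$ and $\|T\delta_j\|=1/j$.

*Proof of Theorem 5.* Completeness follows from (2).

For the upper bound, we use the bounds of Manski (1990). The value $\theta(x)$ lies between $P(X=x,Y=1)$ and $P(X=x,Y=1)+P(X\neq x)$. The ACE thus lies in an interval of length one that is determined by $P_{X,Y}$. The empirical midpoint has asymptotic error at most $1/2$.

For the lower bound, fix a small $\gamma>0$ and any $\rho$ above the risk. Define $a,c:\{0,1\}^2\to[0,\infty)$ by $a(0,0)=1$, $a(1,1)=\gamma^2$ and $c(1,0)=\gamma$, with all other values zero. Let
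$$p^*(u,z)=e_o(u)\big(a(z)+c(z)\big)+q(u,z),$$
where $q>0$ and $\|q\|\le\gamma^3$. Lemma 11 with $\Gamma=L_1^+$ yields a point $g$ with $\|g\|<\gamma^3$.

In the model $p^*+g$, the root has probability $1-O(\gamma)$, and both $\beta(o,0)$ and $\beta(o,1)$ are $O(\gamma)$. Its ACE is therefore $O(\gamma)$.

By (7), the perturbation $\Delta=\delta_ja$ satisfies the conditions of the lemma for large $j$. It gives the binary model
$$p^*+g+\Delta=e_ja+e_o(a/j+c)+q+g .$$
Here the label $j$ has probability $1-O(\gamma+1/j)$. Moreover, $\beta(j,0)\le2\gamma^3$ and $\beta(j,1)\ge\gamma^2/(\gamma^2+2\gamma^3)$. The ACE is therefore $1-O(\gamma+1/j)$. All implied constants are absolute. Letting $j\to\infty$ and then $\gamma\to0$ gives $2\rho\ge1$. ∎

*Proof of Proposition 4.* Let $\delta\in\mathcal C$, with $s_l$ as in Definition 2, and let $\|T^*h\|_\infty\le1$. Then
$$\int h\,T\delta=\lim_l\int s_l\,T^*h\le\lim_l\|s_l\|=\|T\delta\| .$$
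A norming mechanism thus satisfies $\|\delta\|\le C\|T\delta\|$ on $\mathcal C$ and is stably complete.

For the converse, modify the roll-up mechanism by giving each category $j$ its own root $o_j$. The functions $e_j-(1-1/j)e_{o_j}$ satisfy (7) and have norm at least one, so this mechanism is not norming.

Now let $\delta\in\mathcal C$ and $\eta=\|T\delta\|$. The non-negative approximants of $\delta$ converge to it at each subcategory. By (1) and Fatou's lemma, $\delta(j,l)\ge0$ and $\sum_{j,l}\delta(j,l)\le\eta$. Back-substitution gives $|\delta(j)|\le2j\eta$ and $|\delta(o_j)|\le(2j+1)\eta$. Any sequence as in Definition 2 whose images tend to zero therefore tends to zero pointwise. Its negative parts tend to zero in norm by dominated convergence, and (1) gives stable completeness. ∎

## Appendix D. Complete Error Mechanisms That Are Not Stably Complete

The last assertion of Theorem 6 follows from the constructions below and Theorem 3.

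*Proof of Theorem 6, parts 1 and 2.* Let $\Lambda=\{3^j:j\ge1\}$ and $\xi_j=\pi/(2\cdot3^j)$. For $n\in\mathbb N\setminus\Lambda$, define
$$P_n(u)=\cos(nu)+\sum_{j\geq1:\,3^j<n}4^{-j}\cos(n\xi_j)\cos(3^ju),$$
so that $|P_n|\le4/3$ on $\mathbb R$. For part 1, take
$$\kappa(w\mid u)=\frac1\pi\Big(1+\frac14\sum_{n\in\mathbb N\setminus\Lambda}\frac{P_n(u)\cos(nw)}{n!}\Big).$$
This function is entire, and it is positive on $[0,\pi]^2$ because $(e-1)/3<1$. For part 2, take $\kappa(\pm n\mid u)=C(1\pm P_n(u)/2)/n!$ for $n\in\mathbb N\setminus\Lambda$, where $C$ is the normalising constant. In both cases, $u\mapsto\kappa(\cdot\mid u)$ is continuous in $L_1$. Moreover, $T$ annihilates a finite signed measure exactly when that measure annihilates the constants and every $P_n$.

*Completeness.* Let $T\delta=0$ and $c_n=\int\delta(u)\cos(nu)\,du$. Then $c_0=0$ and
$$c_n=-\sum_{j:\,3^j<n}4^{-j}c_{3^j}\cos(n\xi_j)\qquad\text{for }n\notin\Lambda. \tag{8}$$
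By the Riemann–Lebesgue lemma, the bounded sequence $A_n=\sum_{j\ge1}4^{-j}c_{3^j}\cos(n\xi_j)$ tends to zero along $n\notin\Lambda$. The set $\Lambda$ has density zero, and the $\xi_j$ are distinct points of $(0,\pi)$. Therefore
$$0=\lim_{N\to\infty}\frac1N\sum_{n\le N}A_n\cos(n\xi_j)=\tfrac12\,4^{-j}c_{3^j}\qquad\text{for all }j .$$
By (8), all $c_n$ vanish, so $\delta=0$.

*Failure of stable completeness.* Define
$$\delta_j(u)=\frac2\pi\cos(3^ju)+\frac{4^{-j}}\pi\Big(1+2\sum_{n=1}^{3^j-1}\cos(n\xi_j)\cos(nu)\Big).$$
Let $\nu_j$ be the measure $\delta_j\,du$ minus a point mass of weight $4^{-j}$ at $\xi_j$. Since $\cos(3^i\xi_j)=0$ for $i\ge j$,
$$\int\cos(nu)\,d\nu_j=\begin{cases}0,&0\le n<3^j,\\ 1,&n=3^j,\\ -4^{-j}\cos(n\xi_j),&n>3^j,\end{cases}$$
and the last value is zero for $n\in\Lambda$. Hence $\nu_j$ annihilates the constants and every $P_n$, which means that
$$T\delta_j=4^{-j}\kappa(\cdot\mid\xi_j).$$
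Approximating the point mass by densities shows that $\delta_j\in\mathcal C$. We have $\delta_j\ge-2$ and $\|T\delta_j\|=4^{-j}$. The second term of $\delta_j$ is bounded in absolute value by $(3/4)^j$, so $\|\delta_j\|\to4/\pi$. ∎

*Proof of Theorem 6, part 3.* Let $F\subset[0,1]$ be compact, nowhere dense and of positive measure, and let $\mathcal U=\mathbb R\setminus F$. We extend functions on $\mathcal U$ by zero. For numbers $\lambda_j$ chosen below, put
$$I_0=\{t:\tfrac14\le|t|\le\tfrac34\},\qquad I_j=\{t:\big||t|-\lambda_j\big|\le j\}\ \ (j\geq1),\qquad\Sigma_n=\bigcup_{j\le n}I_j,\qquad\Sigma=\bigcup_{j\geq0}I_j .$$

*Step 1: the frequencies.* In the spirit of Zygmund's uniqueness theorem for lacunary series, we arrange that
$$\psi\in L_1(\mathbb R),\quad\hat\psi=0\text{ off }\Sigma,\quad\psi=0\text{ on }F\qquad\Longrightarrow\qquad\psi=0. \tag{9}$$
Functions in this step are complex-valued. The transforms $\hat\phi$ of bounded functions $\phi$ supported on $F$ are dense in $L_1(\Sigma_n)$. Indeed, if $\zeta\in L_\infty(\Sigma_n)$ annihilates them, then the entire function $\hat\zeta$ vanishes almost everywhere on $F$, so $\zeta=0$.

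Let $(\chi_n)_{n\ge0}$ be dense in $L_1(\mathbb R)$, and put $\lambda_0=1/2$. Given $\Sigma_n$, choose such a function $\phi_n$ with $\int_{\Sigma_n}|\hat\phi_n-\chi_n|\le2^{-n}$. Then choose $\lambda_{n+1}>\lambda_n+2n+2$ so large that
$$\int_{I_{n+1}}|\hat\phi_i-\chi_i|\le2^{-n-1}\qquad\text{for all }i\le n .$$
This is possible because $\hat\phi_i$ vanishes at infinity, $\chi_i$ is integrable and $I_{n+1}$ has measure $4(n+1)$. It follows that $\int_\Sigma|\hat\phi_n-\chi_n|\le2^{1-n}$, so the $\hat\phi_n$ are dense in $L_1(\Sigma)$.

Let $\psi$ be as in (9). The function $\psi*\overline{\phi_n(-\cdot)}$ is continuous and integrable, and its transform is integrable. Fourier inversion at zero gives $\int_\Sigma\hat\psi\,\overline{\hat\phi_n}=2\pi\int\psi\,\overline{\phi_n}=0$. Since $\hat\psi$ is bounded, it vanishes on $\Sigma$, which proves (9).

*Step 2: the noise.* The Fejér kernel $J_B(u)=(1-\cos Bu)/(\pi Bu^2)$ has transform $(1-|t|/B)^+$. Let $q$ be the convolution of $J_{1/4}$ with the Cauchy density. Then $q(u)\ge c/(1+u^2)$ for some $c>0$, and $\hat q$ is non-negative and vanishes on $\Sigma$.

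The set $\Sigma$ is closed and symmetric. Summing bump functions on its complementary intervals gives a real, even Schwartz function $\sigma$ whose transform is non-negative with zero set exactly $\Sigma$. For small $\varepsilon>0$, let $p_E\propto q+\varepsilon\sigma$. This density is smooth, symmetric and positive, and the zero set of $\hat p_E$ is $\Sigma$. Since $T\delta=p_E*\delta$, completeness follows from (9).

*Step 3: failure of stable completeness.* Let $g_j=1_{[2,3]}*J_j$. Then $g_j\to1_{[2,3]}$ in $L_1$, $g_j\le1/j$ on $[0,1]$, and $0\le g_j\le C/(1+u^2)$ uniformly in $j$. Let $\psi_0$ be a multiple of $J_{1/4}(u)\cos(u/2)$ with $\psi_0\ge1$ on $[0,1]$, and put
$$\psi_j(u)=g_j(u)\cos(\lambda_ju)-\psi_0(u)/j\qquad(j\geq1).$$
The transform of $\psi_j$ is supported in $I_0\cup I_j$, so $p_E*\psi_j=0$. Moreover, $\psi_j\le0$ on $F$. The restriction $\delta_j$ of $\psi_j$ to $\mathcal U$ therefore satisfies
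$$T\delta_j=p_E*(|\psi_j|1_F),$$
which is a positive mixture of translates of $p_E$ with total mass $O(1/j)$.

Since $\mathcal U$ is open and dense, every translate of $p_E$ lies in the closed convex cone $\overline{TL_1^+(\mathcal U)}$, and so does the mixture. Thus $\delta_j\in\mathcal C$ and $\|T\delta_j\|\to0$. However, $|\delta_j|\le C'/(1+u^2)$ and $\int_2^3|\delta_j|\to2/\pi$. ∎

## Appendix E. Guarantees Under Additive Noise

*Proof of Theorem 7.* Suppose that the zero set has empty interior. Consider the operator $(Ah)(s)=\mathbb E[h(s+E)]$ on $C_0(\mathbb R^d)$. A finite signed measure $\nu$ that annihilates its range satisfies $\nu*p_E=0$. The continuous function $\hat\nu$ then vanishes on a dense set, so $\nu=0$. The range is therefore dense. Each $\phi_i$ is a constant plus an element of $C_0$, and $A$ fixes constants, so (3) can be met.

Put $S=b(U)$. Since $b$ is Borel and injective, $S$ and $U$ generate the same $\sigma$-algebra, as used by Vollmer et al. (2026). We may thus regard $\beta$ as a function of $(s,x)$, with $\theta(x)=\int\beta(s,x)\,dP_S(s)$ and $P_S\otimes P_X\ll P_{S,X}$. Define
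$$a_{il}=\mathbb E[\phi_i(S)1_{B_l}(X)],\qquad c_{il}=\mathbb E[\phi_i(S)1_{B_l}(X)Y],\qquad\beta_{il}=c_{il}/a_{il},$$
with $0/0=0$.

As $E$ is independent of $(S,X,Y)$, the biases of $\hat a_{il}$ and $\hat c_{il}$ are at most $1/(mK_m)$. By Hoeffding's inequality, each of them deviates from its mean by more than $\|h_i\|_\infty n^{-1/4}$ with probability at most $2e^{-\sqrt n/2}$. Hence, almost surely for large $n$,
$$\varepsilon_n:=\sum_{i,l}\big(|\hat a_{il}-a_{il}|+|\hat c_{il}-c_{il}|\big)\le2/m_n+2n^{-1/8}.$$
The definition of $\hat\beta_{il}$ gives
$$|\hat c_{il}-\hat\beta_{il}\hat a_{il}|\le|\hat c_{il}-\beta_{il}\hat a_{il}|\le|\hat a_{il}-a_{il}|+|\hat c_{il}-c_{il}|,$$
and therefore $\sum_{i,l}a_{il}|\hat\beta_{il}-\beta_{il}|\le2\varepsilon_n$.

Next, define
$$\omega_m(\beta)=\int\sum_{i,l}\phi_i(s)1_{B_l}(x)\,|\beta_{il}-\beta(s,x)|\,dP_{S,X}.$$
The $\beta_{il}$ are weighted averages of $\beta$, so $\omega_m$ is a seminorm on $L_1(P_{S,X})$ that is bounded by twice the norm. It tends to zero on bounded uniformly continuous functions, because the cells with $i,l\geq1$ shrink and the total mass of the others vanishes. By density, $\omega_m(\beta)\to0$.

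The function
$$D_n(s,x)=\sum_{i,l}\phi_i(s)1_{B_l}(x)\,|\hat\beta_{il}-\beta(s,x)|\in[0,1]$$
thus satisfies $\int D_n\,dP_{S,X}\le2\varepsilon_n+\omega_{m_n}(\beta)\to0$ almost surely. By positivity and boundedness,
$$\int|\hat\theta_n-\theta|\,dP_X\le\varepsilon_n+\int D_n\,d(P_S\otimes P_X)\to0 .$$

Conversely, suppose that the zero set has an interior point. Since the zero set is symmetric, it contains the support of $\hat\delta$ for some real Schwartz function $\delta\ne0$. Then $p_E*\delta=0$, and the last paragraph of Appendix B applies. ∎

## Appendix F. When a Complete Error Mechanism Suffices

*Proof of Theorem 8, part 1.* For $f\in L_1^+(\mathcal U\times\mathcal Z)$ and $m,N\in\mathbb N$, consider the convex set
$$Q=\Big\{g\ge0:\|g-f\|\le2^{-m},\ \Big\|\int g(\cdot,z)\,dz\Big\|_{\mathcal B}\le N\Big\}.$$
Let $g\in[Q]$, and choose $h_l\in Q$ with $Th_l\to Tg$. For a Borel set $A\subseteq\mathcal Z$, write $g^A=\int_Ag(\cdot,z)\,dz$. By solidity, $\|h_l^A\|_{\mathcal B}\le N$, so the sequence $(h_l^A)$ is relatively weakly compact. Each of its weak cluster points has image $Tg^A$ and equals $g^A$ by completeness. Thus $h_l^A\to g^A$ weakly.

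For every finite partition of $\mathcal Z$, weak lower semicontinuity of the norm gives
$$\sum_A\|g^A-f^A\|\le\liminf_l\sum_A\|h_l^A-f^A\|\le2^{-m}.$$
The supremum of the left side over partitions is $\|g-f\|$, since finite sums $\sum_A\psi_A(u)1_A(z)$ are dense in $L_1$. Hence $[Q]$ lies within $2^{-m}$ of $f$.

As $f$ ranges over a countable dense set and $N$ over $\mathbb N$, the non-empty sets $Q$ cover all models with $p_U\in\mathcal B$. Lemmas 9 and 10 finish the proof. ∎

*Proof of Theorem 8, part 2.* By the Dunford–Pettis theorem, there are $c>0$, infinitely many disjoint sets $A_v$ and functions $f_v$ in the unit ball of $\mathcal B$ with $\int_{A_v}|f_v|\ge c$. Index them by the labels of the roll-up mechanism, and enlarge $A_o$ so that they partition $\mathcal U$.

Fix a strictly positive $f_*\in\mathcal B$, and let $\varphi_v$ be the density proportional to $(|f_v|+f_*)1_{A_v}$. Then $\sup_v\|\varphi_v\|_{\mathcal B}<\infty$, so every mixture of the $\varphi_v$ belongs to $\mathcal B$.

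Put $\eta_o=1$, $\eta_j=1/j$ and $\eta_{(j,l)}=1/l$. Given $U\in A_v$, set $U'=U$ with probability $\eta_v$, and otherwise draw $U'$ from $\varphi_{\operatorname{parent}(v)}$. Let $W$ be $U'$ plus independent standard Gaussian noise in $\mathbb R^k$. This mechanism is strictly positive. Its first stage sends $\delta$ to the function that equals
$$\eta_v\delta+\varphi_v\sum_{v':\,\operatorname{parent}(v')=v}(1-\eta_{v'})\int_{A_{v'}}\delta\qquad\text{on }A_v .$$
This map is injective by back-substitution from the subcategories to the root. Gaussian convolution is injective on finite signed measures, so the mechanism is complete.

Given a binary model $\tilde p$ for the roll-up mechanism, define $p(u,z)=\sum_v\varphi_v(u)\tilde p(v,z)$. This is a binary model with $p_U\in\mathcal B$ and the same ACE. Its observations can be simulated from roll-up observations $(\tilde W,Z)$ by drawing from $\varphi_{\tilde W}$ and adding Gaussian noise. Every estimator for the new mechanism thus gives a randomised estimator for the roll-up mechanism with the same errors. By Theorem 5, the asymptotic risk is at least $1/2$, and the midpoint estimator of Appendix C attains this value. ∎
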